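\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\Aeps}{\mathfrak{A}_\varepsilon}
\newcommand{\Nb}{\mathtt{N}}
\newcommand{\dx}{\,\mathrm{d}x}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bM}{\mathbf{M}}
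\newcommand{\bZ}{\mathbf{Z}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ddiv}{div}

\begin{document}

\title[Optimal output dimension in numerical homogenization]{Optimal output dimension of neural network surrogates in numerical homogenization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Neural network surrogates in numerical homogenization evaluate a network once per element of a coarse mesh of size $H$. The network reads the diffusion coefficient on $\ell$ surrounding layers of elements and returns $q$ real numbers, from which the global solution is computed. Kr\"opfl, Maier, and Peterseim obtained an $L^2$-error of order $H$ with $\ell\approx|\log H|$ and $q\approx|\log H|^d$. This paper determines how small $q$ and $\ell$ can be. We consider scalar coefficients with any fixed contrast bound larger than one on the unit cube in dimension $d\in\{2,3\}$, piecewise constant on a scale $\eps\le H^{1+\gamma}$ with $\gamma>0$. The network may know the position of the element, and its outputs may be post-processed in any way. We prove that a worst-case error of order $H$ is attainable if and only if $q\ell^d$ is at least of order $|\log H|^{2d-2}$. This condition is necessary for every algebraic rate and every continuous local rule. In particular, effective tensors computed by such a rule require $\ell\gtrsim|\log H|^{4/3}$ in three dimensions. Sufficiency is an existence result for ReLU networks, without bounds on their size or on the cost and stability of the post-processing.
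\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Numerical homogenization replaces an elliptic operator with a rough coefficient by a surrogate on a coarse mesh of size $H$. Methods such as the Localized Orthogonal Decomposition (LOD)~\cite{MP14} and spectral generalized finite elements~\cite{BL11} do so without structural assumptions on the coefficient; see~\cite{AHP21} for a survey. In the Petrov--Galerkin LOD, every coarse element inspects the coefficient on a patch of $\ell$ element layers and condenses it into $q$ numbers. The global solve uses only these numbers.

Kr\"opfl, Maier, and Peterseim~\cite{KMP22} suggested leaving this condensation to a neural network. In~\cite{KMP23}, they showed that a ReLU network can carry it out with an overall $L^2$-error of order $H$. Their network has $\ell\approx|\log H|$ and $q=2^d(2\ell+2)^d$. D\"orich, Maier, and Ullmer~\cite{DMU26} have since lowered the bound on its number of parameters. Both constructions imitate the LOD and inherit $q$ and $\ell$ from it. A trained network need not do so. It might find a better description of the medium, such as a handful of latent variables or an effective tensor, and it might manage with a smaller patch.

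We determine how much can be gained in this way. Consider the unit cube in dimension $d\in\{2,3\}$ and scalar coefficients with values in $[\alpha,\beta]$, $0<\alpha<\beta$, that are piecewise constant on a scale $\eps$. Let $e(q,\ell)$ be the best worst-case $L^2$-error over all networks and all ways of post-processing their outputs, where the position of the element is an admissible input. For $\ell H\le1/64$, we prove that
\begin{equation}\label{eq:main}
\exp\big(-C(q\ell^d)^{\frac1{2d-2}}\big)-\frac{\eps}{H}
\;\le\; e(q,\ell)\;\le\;
CH+C\exp\big(-c(q\ell^d)^{\frac1{2d-2}}\big).
\end{equation}
The lower bound holds for all continuous local rules. The upper bound is an existence statement without control of size or stability. If $\eps\le H^{1+\gamma}$ for some $\gamma>0$, it follows that the output dimension in~\cite{KMP23} can be reduced by a factor of order $|\log H|^2$ at the same patch size, and by no more. It also follows that in three dimensions no algebraic rate is possible with boundedly many outputs and logarithmic oversampling.

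The closest earlier lower bound that we know is due to Ye~\cite{Ye26}. It states that Galerkin spaces with bounded support radius, bounded local dimension, and a bounded view of the coefficient have a worst-case energy error of order one. That result gives no growth rate, and it concerns trial spaces, which a learned surrogate need not have. Like Ye, we perturb the coefficient outside the view of an element and use a load whose solution is affine in the interior. The use of the Borsuk--Ulam theorem against continuous encoders goes back to the theory of nonlinear widths~\cite{DHM89}.

On the constructive side, local solutions can be approximated from $n$-dimensional spaces with error $\exp(-cn^{1/(d-1)})$. This is proved in~\cite{HMP26} with an idea of Li and Wang~\cite{LW00}, and an earlier proof by Jin is cited there. It suggests that a patch interacts with its surroundings through a matrix with $|\log H|^{2d-2}$ entries. Neither inequality in~\eqref{eq:main} follows from this count. For the lower bound, the entries have to vary independently. Linearization at a constant coefficient, as in~\cite{Cal80}, provides only $|\log H|^d$ directions, and a corresponding gap separates the entropy bounds for boundary data in~\cite{SJ26}; see also~\cite{Man01}. For the upper bound, the entries refer to local eigenbases. These need not depend continuously on the coefficient, whereas the output of a network does.

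Section~\ref{sec:setting} introduces the model. Section~\ref{sec:lower} derives the lower bound by linearizing at a hierarchical laminate. Section~\ref{sec:upper} derives the upper bound, with eigenbases replaced by a continuous family of low-rank matrices that stays in a set of small dimension. Section~\ref{sec:howmany} collects the consequences. The longer proofs are given in the appendix.

\subsection*{Notation}
The constants $C,c>0$ may change from line to line and depend only on $d,\alpha,\beta$ unless stated otherwise. We write $s\lesssim t$ for $s\le Ct$, and $s\approx t$ if also $t\lesssim s$. We set $Q_r:=(-r,r)^d$ and split $x=(x',x_d)$. The dot product of complex vectors is bilinear, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ denotes Hilbert space and operator norms.

\section{Operator Compression by Local Encoders}\label{sec:setting}

In this section, we fix the model problem, define the class of surrogates, and recall the main tools from the literature.

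\subsection{Setting}
Let $d\in\{2,3\}$, $D=(0,1)^d$, and $0<\alpha<\beta$. After multiplying all coefficients by a constant, we may assume that $\alpha<1<\beta$. Let $\calT_H$ be a uniform Cartesian mesh of $D$ with edge length $H$, and let $\calT_\eps$ be a uniform refinement. The patch $\Nb^\ell(K)$ consists of $K\in\calT_H$ and $\ell$ layers of elements around it. As in~\cite{KMP23}, $\Aeps$ denotes the set of $\calT_\eps$-piecewise constant functions with values in $[\alpha,\beta]$.

For measurable $A\colon D\to[\alpha,\beta]$ and $f\in L^2(D)$, let $u=\calS_Af\in H^1_0(D)$ solve
\begin{equation*}
a(u,v):=\int_DA\nabla u\cdot\nabla v\dx=\int_Dfv\dx\qquad\text{for all }v\in H^1_0(D).
\end{equation*}
We regard $\calS_A$ as an operator on $L^2(D)$.

\subsection{Local encoders}

\begin{definition}[Local encoder]
Let $q,\ell\ge1$ be integers. A \emph{$(q,\ell)$-encoder} is a family $E=(E_K)_{K\in\calT_H}$ of continuous maps $E_K\colon\Aeps\to\R^q$ such that $E_K(A)$ depends only on $A|_{\Nb^\ell(K)}$. Its \emph{error} is
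\begin{equation*}
\err(E):=\inf_{\mathcal D}\ \sup_{A\in\Aeps}\ \sup_{\|f\|_{L^2(D)}\le1}\|\calS_Af-\mathcal D(E(A),f)\|_{L^2(D)},
\end{equation*}
where the \emph{decoder} $\mathcal D$ ranges over all maps with values in $L^2(D)$. We call $E$ a \emph{network encoder} if one ReLU network computes all $E_K(A)$ from the midpoint of $K$ and the values of $A$ on the patch, padded with zeros outside $D$.
\end{definition}

The network of~\cite{KMP23} is an example that ignores the midpoint. Its decoder assembles the outputs into a stiffness matrix and solves a linear system. For any encoder, put
\begin{equation*}
\diam(E):=\sup\{\|\calS_A-\calS_{A'}\| : A,A'\in\Aeps,\ E(A)=E(A')\}.
\end{equation*}
A decoder cannot distinguish two coefficients with the same code, and it may solve the problem with any coefficient that has the given code. Hence
\begin{equation}\label{eq:diam}
\tfrac12\diam(E)\le\err(E)\le\diam(E).
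\end{equation}

\subsection{Local solutions and semialgebraic sets}\label{ss:tools}
Let $\mathfrak A$ be the set of measurable functions $Q_3\to[\alpha,\beta]$ with the $L^\infty$-metric. Equip $X:=H^1(Q_3)/\R$ and $Y:=H^1(Q_1)/\R$ with the $L^2$-norms of the gradient. Let $P_A$ be the orthogonal projection in $X$ onto the $A$-harmonic functions. These form the kernel of the surjective operator $\ddiv A\nabla\colon X\to H^{-1}(Q_3)$, so $P_A$ is norm-continuous in $A\in\mathfrak A$. Define $T_A\colon X\to Y$ by $T_Av:=(P_Av)|_{Q_1}$. The following result is stated in~\cite{HMP26} for Kolmogorov widths in the equivalent energy norms.

\begin{theorem}[{\cite[Thm.~1]{HMP26}}]\label{thm:width}
For all $A\in\mathfrak A$ and $j\ge1$, the $j$-th singular value of $T_A$ is at most $C\exp(-cj^{1/(d-1)})$.
\end{theorem}

For a compact operator $T$ and $\eta>0$, we write $T^{[\eta]}$ for the operator obtained by replacing each singular value $s$ by $\max\{s-\eta,0\}$. Then $\|T-T^{[\eta]}\|\le\eta$ and $\ker T\subseteq\ker T^{[\eta]}$. By the continuous functional calculus, $T^{[\eta]}$ is norm-continuous in $T$.

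We also use two standard facts on semialgebraic sets~\cite[Ch.~2 and~9]{BCR98}. The image of such a set under a polynomial map is semialgebraic and has no larger dimension. If the image has dimension at most $m$ and all fibers have dimension at most $k$, then the set has dimension at most $m+k$.

\section{A Lower Bound for All Local Encoders}\label{sec:lower}

We look for many perturbations of the coefficient within one patch that can be told apart from outside the patch. In three dimensions, this requires a suitable background medium.

\subsection{Hierarchical laminates}
A \emph{laminate} is a finite list of interfaces $0\le s_1<s_2<\dots\le1$ with ratios $\theta_i>0$ whose product is one. It defines the coefficient $b(t):=\prod_{s_i<t}\theta_i$. We only use laminates with $1\le b\le3$. For $\kappa\in\mathbb C$, consider the continuous solution of
\begin{equation}\label{eq:ode}
\phi_\kappa'=\kappa F_\kappa/b,\qquad F_\kappa'=\kappa b\,\phi_\kappa,\qquad\phi_\kappa(0)=F_\kappa(0)=1.
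\end{equation}
Gronwall's inequality gives $|\phi_\kappa(t)|+|F_\kappa(t)|\le2e^{3|\kappa t|}$. In each layer we have $F_\kappa''=\kappa^2F_\kappa$, and $F_\kappa'$ gains the factor $\theta_i$ at $s_i$. The operator
\begin{equation*}
(\Gamma_{s,\theta}F)(t):=\tfrac{1+\theta}2F(t)+\tfrac{1-\theta}2F(2s-t)
\end{equation*}
keeps the even part of $F$ about $s$ and multiplies the odd part by $\theta$. Therefore, the functionals $\lambda_i(F):=(\Gamma_{s_{i-1},\theta_{i-1}}\cdots\Gamma_{s_1,\theta_1}F)(s_i)$ satisfy
\begin{equation}\label{eq:taylor}
\lambda_i(e^{\kappa t})=F_\kappa(s_i),\qquad\lambda_i(t^k)=\partial_\kappa^kF_\kappa(s_i)\big|_{\kappa=0}.
\end{equation}

Let $\mathcal P_n$ be the space of symmetric polynomials in $(t,t')$ of total degree less than $2n$. It has dimension $N_n:=n(n+1)$. We use the basis of monomial symmetric polynomials $\Phi_\mu$ and denote their degrees by $|\mu|$. If $N_n$ of the interfaces are marked, we obtain the square matrix
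\begin{equation*}
\bB:=\big((\lambda_i\otimes\lambda_i)\Phi_\mu\big)_{i\text{ marked},\,|\mu|<2n}.
\end{equation*}
By~\eqref{eq:taylor} and Cauchy's estimate on $|\kappa|=n$, we have
\begin{equation}\label{eq:normB}
\|\bB\|\le e^{Cn}.
\end{equation}
Fix $m_0\in\N$ with $e^{2/m_0}<\min\{\beta,3\}$ and put $\vartheta_j:=1+2^{-j}/m_0$, so that $\prod_{j\ge0}\vartheta_j\le e^{2/m_0}$.

\begin{lemma}[Independent products]\label{lem:laminate}
There are constants $C_0,c_1>0$ such that for every $n=10^j$, $j\ge0$, there is a laminate with $N_n$ marked interfaces and the following properties:
\begin{itemize}
\item[(i)] $1\le b\le\vartheta_0\cdots\vartheta_j$, the interfaces are at least $c_1^j$ apart, and the marked ones have ratio $\vartheta_0^{\pm1}$;
\item[(ii)] $|\det\bB|\ge\exp(-C_0n^3)$.
\end{itemize}
\end{lemma}

\begin{proof}
The laminate for $10n$ contains $820$ small copies of the laminate for $n$. Additional interfaces act as mirrors and let the copies see polynomials away from the diagonal $t=t'$. The induction closes because $820<10^3$. The details are in Section~\ref{app:laminate}.
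\end{proof}

\subsection{Observable perturbations}
A \emph{layered solution} is a continuous weak solution of $\ddiv(b(x_d)\nabla W)=0$ in $\R^d$ that is smooth up to the boundary in each layer. We write $\|W\|_*$ for the largest of its $C^2$-norms on the intersections of the layers with $Q_4$.

\begin{lemma}[Observable perturbations]\label{lem:local}
Let $n=10^j$. Let $b$ be as in Lemma~\ref{lem:laminate} if $d=3$, and let $b=1$ if $d=2$. There are $M\ge n^{2d-2}/2$ real functions $\varphi_1,\dots,\varphi_M\in C_c^\infty(Q_2)$ that vanish near the interfaces and have the following property. For every $\by\in\R^M$, the function $g_\by:=\sum_iy_i\Delta\varphi_i$ satisfies $\|g_\by\|_{C^1}\le|\by|_\infty$, and there is a real layered solution $W$ with $\|W\|_*\le1$ and
\begin{equation*}
\Big|\int g_\by\,|\nabla\partial_1W|^2\dx\Big|\ge e^{-Cn}|\by|_\infty.
\end{equation*}
\end{lemma}

\begin{proof}
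For $d=2$, the exponential solutions of~\cite{Cal80} suffice. For $d=3$, Lemma~\ref{lem:laminate} provides $N_n/2$ normal profiles for each of $n^2$ tangential frequencies. See Section~\ref{app:local}.
\end{proof}

\subsection{Error of the surrogate}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\ell H\le1/64$. Every $(q,\ell)$-encoder $E$ satisfies
\begin{equation*}
\err(E)\ge\exp\big(-C(q\ell^d)^{1/(2d-2)}\big)-\eps/H.
\end{equation*}
\end{theorem}

\begin{proof}
We place independent perturbations from Lemma~\ref{lem:local} in blocks of size comparable to $\ell H$. The Borsuk--Ulam theorem yields two configurations with the same code. We then add a common perturbation, too far away for any patch to see both, which turns their difference into a macroscopic one. Section~\ref{app:lower} contains the full argument.
\end{proof}

\section{Networks of Optimal Output Dimension}\label{sec:upper}

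We now show that the exponent in Theorem~\ref{thm:lower} cannot be improved. The notation is that of Section~\ref{ss:tools}.

\subsection{Continuous compression of local solutions}

\begin{definition}[Measurement]
Let $\eta>0$. An \emph{$\eta$-measurement} is a norm-continuous family of bounded linear maps $L_A\colon X\to\R^N$, $A\in\mathfrak A$, such that $\|T_Av\|\le\eta\|v\|$ for all $v\in\ker L_A$.
\end{definition}

\begin{lemma}\label{lem:normalize}
For every $\eta$-measurement there is a continuous function $\tau\colon\mathfrak A\to(0,\infty)$ such that $\Lambda_A:=(L_AL_A^*+\tau(A))^{-1/2}L_A$ satisfies
\begin{equation*}
\|\Lambda_A\|\le1,\qquad\ran\Lambda_A=\ran L_A,\qquad\|T_A-T_A\Lambda_A^*\Lambda_A\|\le2\eta.
\end{equation*}
\end{lemma}

\begin{proof}
The first two properties hold for every $\tau>0$. The last norm equals $\|T_A\,\tau(L_A^*L_A+\tau)^{-1}\|$. This expression is continuous in $(A,\tau)$ and nondecreasing in $\tau$. Since $L_A$ has finite rank, its limit as $\tau\to0$ is the norm of $T_A$ on $\ker L_A$, which is at most $\eta$. Thus a constant $\tau$ works near any given $A$. By monotonicity, a partition of unity combines these choices.
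\end{proof}

In the next lemma, the number $N$ is irrelevant. What matters is the number of parameters needed to specify the range of $L_A$.

\begin{lemma}[Measurements with few parameters]\label{lem:measure}
For every $p\ge1$ there are an $e^{-p}$-measurement $L_A$ and a semialgebraic set $\calZ$ of symmetric $N\times N$ matrices such that
\begin{itemize}
\item[(i)] every $\bZ\in\calZ$ has rank at most $Cp^{d-1}$;
\item[(ii)] $\dim\calZ\le Cp^{2d-2}$;
\item[(iii)] for every $A\in\mathfrak A$ there is $\bZ\in\calZ$ with $\ran L_A\subseteq\ran\bZ$.
\end{itemize}
\end{lemma}

\begin{proof}
For $d=2$, we use point values of a quasiregular map. For $d=3$, we combine less accurate measurements on subcubes by the layer iteration familiar from~\cite{BL11}, and then reduce the rank with Theorem~\ref{thm:width}. The ranges are nested across scales, as for $\mathcal H^2$-matrices~\cite{Bor10}, which keeps the dimension small. See Section~\ref{app:measure}.
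\end{proof}

\subsection{Error of the surrogate}

\begin{theorem}[Upper bound]\label{thm:upper}
For all $q,\ell\ge1$ and all meshes $\calT_H,\calT_\eps$ as above, there is a $(q,\ell)$-network encoder $E$ with
\begin{equation*}
\err(E)\lesssim H+\exp\big(-c(q\ell^d)^{1/(2d-2)}\big).
\end{equation*}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:measure} leads to a regularized generalized finite element method on the scale $\ell H$. Its local data lie in a semialgebraic set of small dimension. We embed this set linearly and distribute the coordinates among nearby elements. The proof is carried out in Section~\ref{app:upper}.
\end{proof}

\begin{remark}
Theorem~\ref{thm:upper} concerns $q$ and $\ell$ only. It does not bound the size of the network or the precision needed in its outputs. Unlike the construction in~\cite{KMP23}, the network uses the position of the element, and the decoder is not a plain assembly. Theorem~\ref{thm:lower} holds even when all these freedoms are granted.
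\end{remark}

\section{How Many Outputs Are Needed?}\label{sec:howmany}

Theorems~\ref{thm:lower} and~\ref{thm:upper} prove~\eqref{eq:main}. For algebraic accuracy, they give the following threshold.

\begin{corollary}\label{cor:threshold}
Let $\gamma\in(0,1]$, $C_*>0$, and $\eps\le H^{1+\gamma}$.
\begin{itemize}
\item[(i)] If $H$ is small enough in terms of $\gamma$ and $C_*$, then every $(q,\ell)$-encoder with $\err(E)\le C_*H^\gamma$ satisfies $q\ell^d\ge c\,(\gamma|\log H|)^{2d-2}$.
\item[(ii)] If $q\ell^d\ge C|\log H|^{2d-2}$, then there is a $(q,\ell)$-network encoder with $\err(E)\lesssim H$.
\end{itemize}
\end{corollary}

\begin{proof}
Part (i) is trivial for $\ell H>1/64$. Otherwise, the exponential in Theorem~\ref{thm:lower} is at most $(C_*+1)H^\gamma\le H^{\gamma/2}$, and we take logarithms. Part (ii) follows from Theorem~\ref{thm:upper}.
\end{proof}

Under the assumption of the corollary, the optimal orders for an error $\mathcal O(H)$ are as follows.
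\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llcc}
\hline
constraint & quantity & $d=2$ & $d=3$\\
\hline
$\ell\approx|\log H|$ (patches of \cite{KMP23}) & least $q$ & $1$ & $|\log H|$\\
$q\approx\ell^d$ (outputs of \cite{KMP23}) & least $\ell$ & $|\log H|^{1/2}$ & $|\log H|^{2/3}$\\
$q\approx1$ & least $\ell$ & $|\log H|$ & $|\log H|^{4/3}$\\
\hline
\end{tabular}
\end{center}
The second row shows that no training of the architecture in~\cite{KMP23} can improve on the order $|\log H|^{(d-1)/d}$ known from super-localization~\cite{HP23}.

\begin{remark}[Effective tensors and narrow layers]
An elementwise effective tensor corresponds to $q\le d^2$, and a stiffness matrix with a fixed stencil also has bounded $q$. Suppose that such data are computed continuously from patches with $\ell\lesssim|\log H|$, by a network or from cell problems as for the local tensor in~\cite{GP17}. For $d=3$, $\eps\le H^{1+\gamma}$, and small $H$, the worst-case error is then at least $\exp(-C|\log H|^{3/4})$. This decays more slowly than every power of $H$. Moreover, Corollary~\ref{cor:threshold}(i) remains true if $q$ is the width of any hidden layer of a feedforward network, since the later layers can be regarded as part of the decoder.
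\end{remark}

\section{Conclusion and Outlook}

For sufficiently fine coefficients on the unit cube in two and three dimensions, we have identified $q\ell^d\approx|\log H|^{2d-2}$ as the threshold at which continuous local encoders with arbitrary decoders reach the accuracy $\mathcal O(H)$. The LOD-based networks of~\cite{KMP23} exceed it by a factor of order $|\log H|^2$.

These are worst-case statements. The constants in three dimensions are very large, so the results do not predict the behavior on a particular training distribution at practical mesh sizes. We have not determined whether the threshold can be reached without positional input, or with a stable and inexpensive decoder.

\appendix

\section{Proofs in Section~\ref{sec:lower}}

\subsection{Proof of Lemma~\ref{lem:laminate}}\label{app:laminate}
For $j=0$, take the interfaces $0$ and $1$ with ratios $\vartheta_0$ and $\vartheta_0^{-1}$, and mark both. In the basis $1,\,t+t'$, we get $\det\bB=2\vartheta_0\ge1$. Now let a laminate for $n=10^j$ be given, with matrix $\bB$. Put $\vartheta:=\vartheta_{j+1}$, $N:=N_n$, and $N':=N_{10n}$. The constants $C$ below do not depend on $j$ or $C_0$.

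\medskip
\emph{Step 1: A polynomial family.}
From left to right, we list $20$ copies of the given laminate (group $0$) and then, for $i=1,\dots,40$,
\begin{itemize}
\item an interface at $l_i$ with ratio $\vartheta$,
\item $20$ further copies (group $i$),
\item an interface at $r_i$ with ratio $\vartheta^{-1}$.
\end{itemize}
Copy $e\in\{1,\dots,820\}$ is placed by the map $s\mapsto t_e+\rho s$. Let $\bz\in\R^{900}$ collect all $l_i,r_i,t_e$. Fix a closed box of parameters $(\bz,\rho)$, independent of $j$ and with nonempty interior, on which $\rho\ge c_1$ and the points $l_i,r_i$ and intervals $[t_e,t_e+\rho]$ lie in $[0,1]$ in the listed order, with gaps at least $c_1$. This defines $c_1$. Every point of the box gives a laminate that satisfies (i) for $j+1$, provided that we only mark interfaces that are marked in a copy.

Let $\bM$ be the $820N\times N'$ matrix of the functionals $\lambda\otimes\lambda$ on $\mathcal P_{10n}$ at all marked interfaces of all copies. We define it for \emph{all} real $(\bz,\rho)$ by composing the operators $\Gamma$ in the listed order. Its entries are polynomials of degree less than $20n$.

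Let $\Gamma_e$ be the product of the operators that precede copy $e$. For $\Phi\in\mathcal P_{10n}$, Taylor expansion gives
\begin{equation*}
\big((\Gamma_e\otimes\Gamma_e)\Phi\big)(t_e+\rho t,\,t_e+\rho t')=\sum_\mu\rho^{|\mu|}J_{e,\mu}(\Phi)\,\Phi_\mu(t,t'),
\end{equation*}
where $J_{e,\mu}(\Phi)$ is polynomial in $(\bz,\rho)$. The rows of copy $e$ are obtained by applying the functionals of the given laminate to this expression. They thus equal $\bB\mathbf D\mathbf J_e$ up to a polynomial multiple of $\rho^{2n}$, where $\mathbf D:=\diag(\rho^{|\mu|})_{|\mu|<2n}$ and $\mathbf J_e:=(J_{e,\mu})_{|\mu|<2n}$. Consequently,
\begin{equation}\label{eq:factor}
\bM=\mathbf G\widetilde\bM,\qquad\mathbf G:=\diag(\bB\mathbf D,\dots,\bB\mathbf D),
\end{equation}
where $\widetilde\bM$ is polynomial of degree less than $20n$ and consists of the blocks $\mathbf J_e$ at $\rho=0$. Since $\Gamma_{s,\theta}\Gamma_{s,\theta'}=\Gamma_{s,\theta\theta'}$, each preceding copy contributes the identity to $\Gamma_e$ at $\rho=0$.

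\medskip
\emph{Step 2: $\widetilde\bM(\bz,0)$ is injective for some $\bz\in\R^{900}$.}
Choose distinct $t_e$ and set $r_i=l_i$. Then $\Gamma_e$ is the identity in group $0$ and equals $\Gamma_{l_i,\vartheta}$ in group $i$. Let $\Phi$ lie in the kernel, and write
\begin{equation*}
\Phi=\sum_k\pi_k(t+t')\,(t-t')^{2k},\qquad\deg\pi_k<20n.
\end{equation*}
By the rows of group $0$, $\Phi$ vanishes to order $2n$ at $20$ points of the diagonal. For $2k<n$, the polynomial $\pi_k$ then has $20$ zeros of multiplicity larger than $n$, so it vanishes. Hence $(t-t')^n$ divides $\Phi$. In the same way, it divides $(\Gamma_{l_i,\vartheta}\otimes\Gamma_{l_i,\vartheta})\Phi$ for each $i$.

Let $\iota$ be the reflection about $l_i$ and $\Phi^\iota:=(\iota\otimes\iota)\Phi$. Then
\begin{equation*}
4(\Gamma_{l_i,\vartheta}\otimes\Gamma_{l_i,\vartheta})\Phi=(1+\vartheta)^2\Phi+(1-\vartheta)^2\Phi^\iota+(1-\vartheta^2)(\mathrm{id}\otimes\iota)(\Phi+\Phi^\iota).
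\end{equation*}
The first two terms on the right are divisible by $(t-t')^n$, and hence so is the third. Since $\vartheta>1$, it follows that $(t+t'-2l_i)^n$ divides $\Phi+\Phi^\iota$. This means that
\begin{equation}\label{eq:even}
\pi_k^{(m)}(2l_i)=0\qquad\text{for all $k$, all even $m<n$, and $i=1,\dots,40$}.
\end{equation}
Choose the points $2l_i$ as the pairs $\nu,\,\nu+\tau$ with $\nu=1,\dots,20$. In each pair, replace the second condition by the difference quotient. As $\tau\to0$, the conditions converge to $\pi_k^{(m)}(\nu)=\pi_k^{(m+1)}(\nu)=0$. These prescribe at least $20n$ zeros and force $\pi_k=0$. Injectivity is an open condition, so~\eqref{eq:even} implies $\Phi=0$ if $\tau>0$ is small.

\medskip
\emph{Step 3: A quantitative bound.}
By Step 2, some $N'\times N'$ minor $\Delta(\bz,\rho)$ of $\widetilde\bM$ does not vanish identically at $\rho=0$. There, each $\Gamma_e$ is a product of at most $80$ operators with ratios $\vartheta^{\pm1}$. With $m_1:=2^{j+1}m_0\le2m_0n$, the entries of
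\begin{equation*}
\big(2m_1(m_1+1)\big)^{160}\,\widetilde\bM(\bz,0)
\end{equation*}
are therefore polynomials with integer coefficients. Hence $\Delta$ has a coefficient of modulus at least $(2m_1(m_1+1))^{-160N'}\ge e^{-Cn^3}$.

The coefficients of a polynomial of degree $k$ in a fixed number of variables are bounded by $C^{k+1}$ times its maximum modulus on a fixed box, as one sees by expanding in Chebyshev polynomials. Since $\deg\Delta\le20nN'\lesssim n^3$, we have $|\Delta|\ge e^{-Cn^3}$ at some point of the box from Step 1. We fix this point.

\medskip
\emph{Step 4: Selection of the marked interfaces.}
Let $\vol$ denote the product of the $N'$ singular values of a matrix with $N'$ columns. By the Cauchy--Binet formula, $\vol^2$ is the sum of the squared maximal minors. From~\eqref{eq:factor}, \eqref{eq:normB}, and $c_1\le\rho\le1$, we obtain
\begin{equation*}
\vol(\bM)\ge\frac{|\det\mathbf G|}{\max\{1,\|\mathbf G\|\}^{820N}}\,\vol(\widetilde\bM)\ge|\det\bB|^{820}e^{-Cn^3}.
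\end{equation*}
The matrix $\bM$ has at most $2^{820N}$ maximal minors, so one of them has modulus at least $\exp(-(820C_0+C)n^3)$. We mark its rows. If $180C_0\ge C$, this is (ii) for $10n$. \qed

\subsection{Proof of Lemma~\ref{lem:local}}\label{app:local}
Let $\Xi:=2\pi\{n,\dots,2n-1\}^2$, so that $8n\le|\xi|\lesssim n$ on $\Xi$. Choose $\psi\in C_c^\infty((-1,1)^2)$ whose integer translates sum to one. For $\xi,\tilde\xi\in\Xi$, we then have
\begin{equation}\label{eq:orth}
\int_{\R^2}\psi(x)\cos(\tilde\xi\cdot x)\,e^{\mathrm i\xi\cdot x}\dx=\tfrac12\delta_{\xi\tilde\xi}.
\end{equation}
We construct a Euclidean space of dimension $M\ge n^{2d-2}/2$ and a linear map $\bc\mapsto\varphi_\bc$ from it to real test functions with the required support, such that $\|\Delta\varphi_\bc\|_{C^1}\le e^{Cn}|\bc|$. For each $\bc$, we then find complex layered solutions $U,V$ with $\|U\|_*,\|V\|_*\le e^{Cn}$ and
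\begin{equation}\label{eq:goal}
\Big|\int\Delta\varphi_\bc\,\nabla U\cdot\nabla V\dx\Big|\ge e^{-Cn}|\bc|.
\end{equation}
Both will be eigenfunctions of $\partial_1$ with eigenvalues of modulus at least one.

This suffices. Indeed, $U$ and $V$ are then the $x_1$-derivatives of layered solutions with the same bounds. Splitting these into real and imaginary parts, polarizing, and normalizing gives $W$. The $\varphi_i$ are the images of an orthonormal basis, multiplied by $e^{-Cn}$.

\medskip
\emph{The case $d=2$.}
For $\bc\in\R^\Xi$, let $\varphi_\bc:=\psi\sum_\xi c_\xi\cos(\xi\cdot x)$. Choose $\xi$ with the largest $|c_\xi|$ and take the harmonic functions $U,V:=\exp((\mathrm i\xi\pm\xi^\perp)\cdot x/2)$. Then $\nabla U\cdot\nabla V=-\frac12|\xi|^2e^{\mathrm i\xi\cdot x}$. By~\eqref{eq:orth}, the integral in~\eqref{eq:goal} equals $c_\xi|\xi|^4/4$.

\medskip
\emph{The case $d=3$.}
By~\eqref{eq:normB} and Lemma~\ref{lem:laminate}(ii), at least half of the singular values of $\bB$ exceed $e^{-Cn}$. So there is a subspace $\mathcal E\subseteq\R^{N_n}$ of dimension $N_n/2$ on which $|\bB^T\bv|\ge e^{-Cn}|\bv|$. Define
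\begin{equation*}
G_\bv(\kappa,\kappa'):=\sum_{i\text{ marked}}v_i\,F_\kappa(s_i)F_{\kappa'}(s_i).
\end{equation*}
By~\eqref{eq:taylor}, each entry of $\bB^T\bv$ is once or twice a derivative of $G_\bv$ at the origin, of order less than $2n$. Cauchy's estimate gives
\begin{equation}\label{eq:G}
\max_{|\kappa|=|\kappa'|=n}|G_\bv(\kappa,\kappa')|\ge e^{-Cn}|\bv|\qquad\text{for all }\bv\in\mathcal E.
\end{equation}

Given $\xi\in\Xi$ and $|\kappa|=|\kappa'|=n$, choose $k\in\mathbb C^2$ with
\begin{equation*}
k\cdot\xi=\tfrac12(|\xi|^2+\kappa^2-\kappa'^2),\qquad k\cdot k=\kappa^2,
\end{equation*}
and put $k':=\xi-k$. Then $k'\cdot k'=\kappa'^2$ and $3n\le|k|,|k'|\lesssim n$. Since $|k_2|^2\le|k_1|^2+n^2$, we have $|k_1|\ge2n$, and likewise $|k_1'|\ge2n$. Further, $|k\cdot k'|=\frac12\big||\xi|^2-\kappa^2-\kappa'^2\big|\ge1$. By~\eqref{eq:ode},
\begin{equation*}
U:=e^{\mathrm ik\cdot x'}\phi_\kappa(x_3),\qquad V:=e^{\mathrm ik'\cdot x'}\phi_{\kappa'}(x_3)
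\end{equation*}
are layered solutions of the required kind. They are harmonic in each layer, where $\Delta(\nabla U\cdot\nabla V)=2\nabla^2U:\nabla^2V$ equals
\begin{equation}\label{eq:hessian}
2e^{\mathrm i\xi\cdot x'}\Big[\big((k\cdot k')^2+\kappa^2\kappa'^2\big)\phi_\kappa\phi_{\kappa'}-2(k\cdot k')\kappa\kappa'\,b^{-2}F_\kappa F_{\kappa'}\Big].
\end{equation}
Only the factor $b^{-2}$ jumps across an interface. At a marked interface $s_i$, its jump $[b^{-2}]_i$ has modulus at least $c$.

Let $\zeta\in C_c^\infty(0,1)$ have integral one, and let $\zeta_\tau:=\tau^{-1}\zeta(\cdot/\tau)$ with $0<\tau<c_1^j$. For $\bc=(\bc_\xi)_{\xi\in\Xi}\in\mathcal E^\Xi$, a space of dimension $n^2N_n/2\ge n^4/2$, set
\begin{equation*}
\varphi_\bc(x):=\psi(x')\sum_{\xi\in\Xi}\cos(\xi\cdot x')\sum_{i\text{ marked}}c_{\xi,i}\,\frac{\zeta_\tau(x_3-s_i)-\zeta_\tau(s_i-x_3)}{[b^{-2}]_i}.
\end{equation*}
For $|x_3|\le2$, the bracket in~\eqref{eq:hessian} has Lipschitz constant at most $e^{Cn}$ in each layer. Integration by parts and~\eqref{eq:orth} thus give
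\begin{equation*}
\int\Delta\varphi_\bc\,\nabla U\cdot\nabla V\dx=-2(k\cdot k')\kappa\kappa'\,G_{\bc_\xi}(\kappa,\kappa')+\mathcal O(\tau e^{Cn}|\bc_\xi|).
\end{equation*}
Fix $\tau=e^{-C'n}$ with a sufficiently large constant $C'$. Then $\|\Delta\varphi_\bc\|_{C^1}\le e^{Cn}|\bc|$ with a new constant. Choosing $\xi$ with the largest $|\bc_\xi|$ and $\kappa,\kappa'$ according to~\eqref{eq:G} proves~\eqref{eq:goal}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\emph{Step 1: Background and load.}
Let $R:=4\ell H\le1/16$ and $m:=\lfloor1/(16R)\rfloor\ge1/(32R)$. Place a Cartesian array of $m^d$ disjoint blocks $z+RQ_4$ in $[\frac14,\frac34]^d$. Let $n$ be the smallest power of ten with $n^{2d-2}\ge4\cdot128^dq\ell^d$, and take $b$ and $M$ from Lemma~\ref{lem:local}. Then
\begin{equation}\label{eq:count}
n\lesssim(q\ell^d)^{1/(2d-2)},\qquad Mm^d\ge2qH^{-d}.
\end{equation}
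Define $A_0(x):=b((x_d-z_d)/R)$ if $|x_d-z_d|<4R$ for some block center $z$, and $A_0(x):=1$ otherwise. This function depends only on $x_d$, and $1\le A_0\le e^{2/m_0}<\beta$.

Let $u_0(x):=x_1\prod_i\chi_0(x_i)$, where $\chi_0\in C_c^\infty(0,1)$ equals one on $[\frac18,\frac78]$. Since $\partial_du_0=0$ near all interfaces, we have $u_0=\calS_{A_0}f$ with $f:=-A_0\Delta u_0$ and $\|f\|_{L^\infty}\lesssim1$. On the blocks, $\nabla u_0=e_1$ and $f=0$. The functional $\mathcal J(A):=\int_Df\,\calS_Af\dx$ satisfies
\begin{equation}\label{eq:compliance}
\mathcal J(A')-\mathcal J(A)=\int_D(A-A')\,\nabla\calS_Af\cdot\nabla\calS_{A'}f\dx.
\end{equation}

For $\by=(\by_z)_z\in[-1,1]^{Mm^d}$, let $\hat g_\by(x):=\sum_zg_{\by_z}((x-z)/R)$. Let $\delta:=e^{-C_1n}$, where the large constant $C_1$ is specified in Step 4 and depends only on $d,\alpha,\beta$. All coefficients below then have values in $[\alpha,\beta]$. We write $\Pi_\eps$ for averaging over the elements of $\calT_\eps$.

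\medskip
\emph{Step 2: Two configurations with the same code.}
Let $k:=qH^{-d}$. The values of polynomials of degree at most $k$ at $Mm^d$ distinct points form a subspace of $\R^{Mm^d}$ of dimension $k+1$. By~\eqref{eq:count}, at least half of the entries of each nonzero vector in it are nonzero. By compactness, there is $\tau>0$ such that at least half of the entries of each of its unit vectors $\bv$ have modulus at least $\tau$. Let $\by(\bv)$ arise from $\bv/\tau$ by truncating all entries to $[-1,1]$. This map is odd and continuous.

We apply the Borsuk--Ulam theorem to $\bv\mapsto E(\Pi_\eps(A_0+\delta^3\hat g_{\by(\bv)}))\in\R^k$. It gives a vector $\by$ such that $g:=\hat g_\by$ satisfies
\begin{equation}\label{eq:BU}
E\big(\Pi_\eps(A_0+\delta^3g)\big)=E\big(\Pi_\eps(A_0-\delta^3g)\big),
\end{equation}
and $|\by_z|_\infty=1$ for at least half of the blocks.

\medskip
\emph{Step 3: A common perturbation.}
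For each block with $|\by_z|_\infty=1$, Lemma~\ref{lem:local} provides a layered solution $W_z$. We keep those whose integrals have the more frequent sign, and set $W_z:=0$ in all other blocks. Let $\chi\in C_c^\infty(Q_4)$ be a tensor-product cutoff with $\chi=1$ on $Q_3$. Since $\partial_d\chi=0$ near the interfaces,
\begin{equation*}
\sigma_z:=-\ddiv\big(b\nabla(\chi W_z)\big)=-b\,(2\nabla\chi\cdot\nabla W_z+W_z\Delta\chi).
\end{equation*}
This function is supported in $Q_4\setminus Q_3$ and has $C^1$-norm at most $C$ in each layer. The function $w_z:=\partial_1(\chi W_z)$ has Lipschitz constant at most $C$. As $b$ does not depend on $x_1$, we have $\ddiv(b\nabla w_z+\sigma_ze_1)=0$. Put
\begin{equation*}
\sigma(x):=\sum_z\sigma_z\big((x-z)/R\big),\qquad w(x):=R\sum_zw_z\big((x-z)/R\big).
\end{equation*}
At least a quarter of the blocks were kept, and $(mR)^d\ge32^{-d}$. Therefore,
\begin{equation}\label{eq:sensor}
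\ddiv(A_0\nabla w+\sigma\nabla u_0)=0,\qquad\Big|\int_Dg\,|\nabla w|^2\dx\Big|\ge e^{-C_2n},
\end{equation}
where $C_2$ does not depend on $C_1$.

Let $A_\pm:=A_0+\delta\sigma\pm\delta^3g$. In the maximum norm, the supports of $\sigma$ and $g$ have distance at least $R>(2\ell+1)H$. Thus every patch misses one of them. If it misses the support of $g$, then $\Pi_\eps A_+=\Pi_\eps A_-$ on the patch. If it misses the support of $\sigma$, its two outputs agree by~\eqref{eq:BU}. We conclude that
\begin{equation}\label{eq:samecode}
E(\Pi_\eps A_+)=E(\Pi_\eps A_-).
\end{equation}

\medskip
\emph{Step 4: The solutions differ.}
Let $\bar u:=\calS_{A_0+\delta\sigma}f$. By~\eqref{eq:sensor}, the function $u_0+\delta w$ solves the equation for $\bar u$ up to the residual $\delta^2\ddiv(\sigma\nabla w)$. Energy estimates give
\begin{equation*}
\|\nabla(\bar u-u_0-\delta w)\|_{L^2(D)}\lesssim\delta^2,\qquad\|\nabla(\calS_{A_\pm}f-\bar u)\|_{L^2(D)}\lesssim\delta^3.
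\end{equation*}
On $z+RQ_3$, we have $|\nabla\bar u|^2=|\nabla(\bar u-u_0)|^2+2\partial_1\bar u-1$. The function $2\partial_1\bar u-1$ is harmonic in each layer of this cube. It is thus orthogonal to $g$, which is the Laplacian of a test function supported away from the interfaces. With~\eqref{eq:compliance}, we obtain
\begin{align*}
\mathcal J(A_-)-\mathcal J(A_+)&=2\delta^3\int_Dg\,|\nabla(\bar u-u_0)|^2\dx+\mathcal O(\delta^6)\\
&=2\delta^5\int_Dg\,|\nabla w|^2\dx+\mathcal O(\delta^6).
\end{align*}
By~\eqref{eq:sensor}, we can fix $C_1$ so large that $|\mathcal J(A_-)-\mathcal J(A_+)|\ge3\delta^6$.

\medskip
\emph{Step 5: Passage to $\Aeps$.}
By Meyers' estimate~\cite{Mey63}, applied after reflection across $\partial D$, there is $r>2$ such that $\|\nabla\calS_Af\|_{L^r(D)}\lesssim\|f\|_{L^\infty}$ for all $A$ with values in $[\alpha,\beta]$. The coefficients $A_\pm$ jump across at most $e^{Cn}/R$ planes, and their gradients are bounded by $C/R$ elsewhere. Their total variation is thus at most $e^{Cn}/H$. The identity~\eqref{eq:compliance}, H\"older's inequality, and the Poincar\'e inequality for functions of bounded variation yield
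\begin{equation*}
|\mathcal J(A_\pm)-\mathcal J(\Pi_\eps A_\pm)|\lesssim\|A_\pm-\Pi_\eps A_\pm\|_{L^1(D)}^{1-2/r}\lesssim(e^{Cn}\eps/H)^{1-2/r}.
\end{equation*}
If $\eps/H\le e^{-C_3n}$ with $C_3$ large enough, the left-hand side is at most $\delta^6$. Then $\|\calS_{\Pi_\eps A_+}-\calS_{\Pi_\eps A_-}\|\gtrsim\delta^6$, and~\eqref{eq:samecode} and~\eqref{eq:diam} give $\err(E)\gtrsim\delta^6$. Otherwise, $\eps/H>e^{-C_3n}$. In both cases $\err(E)+\eps/H\ge e^{-Cn}$, and~\eqref{eq:count} completes the proof. \qed

\section{Proofs in Section~\ref{sec:upper}}

\subsection{Proof of Lemma~\ref{lem:measure}}\label{app:measure}

\emph{The case $d=2$.}
We use classical facts on quasiconformal maps; see~\cite[Ch.~3, 5, and~16]{AIM09}. Let $B_r$ be the disc of radius $r$ about the origin. For $u=P_Av$, define $\tilde u$ by $\nabla\tilde u=(-A\partial_2u,A\partial_1u)$. Then $F:=u+\mathrm i\tilde u$ is quasiregular with distortion at most $\max\{\beta,1/\alpha\}$. We normalize $F(0)=0$.

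By Sto\"ilow's factorization, $F=h\circ\Upsilon$ on $B_3$, where $h$ is holomorphic and $\Upsilon\colon B_3\to B_1$ is a quasiconformal homeomorphism with the same distortion bound and $\Upsilon(0)=0$. By Mori's theorem, $\Upsilon$ and its inverse are uniformly H\"older continuous. In particular, $\Upsilon(B_2)\subseteq B_r$ for some $r<1$ that depends only on $\alpha,\beta$. Composition with $\Upsilon$ preserves Dirichlet integrals up to a constant factor.

Fix distinct points $x_1,\dots,x_n\in B_1\setminus\{0\}$ and put $L_Av:=(F(x_i))_i\in\R^{2n}$. The gradient $\nabla F\in L^2$ depends continuously on $A$, uniformly for $\|v\|\le1$, and the factorization gives a uniform H\"older bound for $F$ on $B_2$. Hence $L_A$ is bounded and norm-continuous in $A$.

If $L_Av=0$, then $h$ has $n$ zeros in $B_r$. Since $h(0)=0$, its Hardy space norm is bounded by $C\|h'\|_{L^2(B_1)}$. Dividing by the Blaschke product of the $n$ zeros shows that $|h|\lesssim e^{-cn}\|h'\|_{L^2(B_1)}$ on $B_{(1+r)/2}$. With Cauchy's estimate and $Q_1\subseteq B_2$, we obtain
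\begin{equation*}
\|T_Av\|\lesssim\|h'\|_{L^2(B_r)}\lesssim e^{-cn}\|h'\|_{L^2(B_1)}\lesssim e^{-cn}\|v\|.
\end{equation*}
The claim follows with $n\approx p$ and $\calZ:=\{\mathbf{Id}_{2n}\}$.

\medskip
\emph{The case $d=3$.}
It suffices to treat $p=4\cdot500^j$, $j\ge0$. We prove by induction that there is an $e^{-p}$-measurement of the form
\begin{equation*}
L_A=\bZ_A\,\mathbf m\,P_A.
\end{equation*}
Here, $\mathbf m\colon X\to\R^N$ is bounded, linear, and independent of $A$, and $\bZ_A$ is continuous in $A$. Moreover, $\bZ_A$ belongs to a semialgebraic set $\calZ$ of symmetric matrices of rank at most $C_4p^2$, and $\dim\calZ\le C_5p^4$.

For $p=4$, let $\mathbf m$ list the averages of the mean-free representative over the cells of a grid of width $\tau$ in $Q_3$. If $u$ is $A$-harmonic and $\mathbf mu=0$, the Caccioppoli and Poincar\'e inequalities give $\|\nabla u\|_{L^2(Q_1)}\lesssim\tau\|\nabla u\|_{L^2(Q_3)}$. So we may take a small constant $\tau$ and $\calZ:=\{\mathbf{Id}\}$.

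Now let $\mathbf m',\bZ_A',\calZ'$ be given for some $p'\ge4$, and let $p:=500p'$. Divide $Q_3$ into cells of side length $1/500$, and let $\omega_i:=Q_{1+i/500}$ for $0\le i\le1000$. For every cell $S\subseteq\omega_{i-1}$, the concentric cube $S^*$ of three times the size lies in $\omega_i$. There are $\nu\le27\cdot10^9$ cells in $\omega_{999}$. For each of them, let $A_S$ and $v_S$ be the restrictions of $A$ and $v$ to $S^*$, rescaled to $Q_3$. Define
\begin{equation*}
\mathbf mv:=(\mathbf m'v_S)_S,\qquad\mathbf S_A:=\diag(\bZ'_{A_S})_S,\qquad\widehat L_A:=\mathbf S_A\,\mathbf m\,P_A.
\end{equation*}
Suppose that $\widehat L_Av=0$, and let $u:=P_Av$. Each $u_S$ is $A_S$-harmonic, so the induction hypothesis gives $\|\nabla u\|_{L^2(S)}\le e^{-p'}\|\nabla u\|_{L^2(S^*)}$. Summing the squares yields $\|\nabla u\|_{L^2(\omega_{i-1})}\le\sqrt{27}\,e^{-p'}\|\nabla u\|_{L^2(\omega_i)}$. Since $p'\ge4$, we arrive at
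\begin{equation*}
\|T_Av\|\le\big(\sqrt{27}\,e^{-p'}\big)^{1000}\|v\|\le\eta\|v\|,\qquad\eta:=e^{-p}/3.
\end{equation*}
Thus $\widehat L_A$ is an $\eta$-measurement.

Next we reduce its rank. Take $\tau(A)$ and $\Lambda_A$ from Lemma~\ref{lem:normalize} for $\widehat L_A$, and set
\begin{equation*}
\Sigma_A:=T_A^{[\eta]}\,\widehat L_A^*\big(\widehat L_A\widehat L_A^*+\tau(A)\big)^{-1}\mathbf S_A,\qquad\bZ_A:=\Sigma_A^*\Sigma_A.
\end{equation*}
Both are continuous in $A$. The operator $\Sigma_A\mathbf mP_A=T_A^{[\eta]}\Lambda_A^*\Lambda_A$ differs from $T_A$ by at most $3\eta=e^{-p}$ in norm. Since $\ker\bZ_A=\ker\Sigma_A$, the family $L_A:=\bZ_A\mathbf mP_A$ is an $e^{-p}$-measurement. By Theorem~\ref{thm:width}, the rank of $\bZ_A$ is at most $C_4p^2$. The constant $C_4$ is independent of $j$, and we choose it large enough to cover the case $p=4$.

Finally, $\ran\bZ_A\subseteq\ran\mathbf S_A$. Let $\calZ$ consist of all symmetric matrices of rank at most $C_4p^2$ whose range lies in that of some $\diag(\bZ_1,\dots,\bZ_\nu)$ with $\bZ_i\in\calZ'$. This set is semialgebraic and contains every $\bZ_A$. For fixed $\bZ_1,\dots,\bZ_\nu$, the admissible matrices lie in a linear space of dimension at most $(\nu C_4p'^2)^2$. Since $\nu\le500^4/2$, we get
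\begin{equation*}
\dim\calZ\le\nu C_5p'^4+(\nu C_4p'^2)^2\le\tfrac12\big(C_5+\nu C_4^2\big)p^4.
\end{equation*}
The induction closes with $C_5:=\nu C_4^2$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
We may assume $\ell\le H^{-1/2}$. Otherwise we use only $\lfloor H^{-1/2}\rfloor$ layers, for which the exponential term is $\mathcal O(H)$. Put $R:=H/5$ if $\ell<20$, and $R:=1/\lceil5/(\ell H)\rceil\ge3H$ if $\ell\ge20$. Then
\begin{equation*}
1/R\in\N,\qquad R\approx\ell H,\qquad5R\le\ell H,\qquad R^2\le H.
\end{equation*}
Let $p:=c_0(q\ell^d)^{1/(2d-2)}$, where the constant $c_0\in(0,1)$ is fixed in Step 4. We may assume $p\ge1$, since otherwise the claim follows from $\|\calS_A\|\lesssim1$. Let $J\ge0$ be the largest integer with $2^J\le\max\{1,c_0\ell\}$, so that $2^{-J}R\lesssim H$.

We extend $A$ evenly, and loads and solutions oddly, to the torus $\mathbb T:=\R^d/(2\mathbb Z)^d$. It then suffices to approximate the solution operator on $L^2(\mathbb T)/\R$, which we identify with the mean-free functions. In Steps 1--3, $\calS_A$ and $a$ refer to the torus.

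\medskip
\emph{Step 1: A generalized finite element space.}
Let $\chi_z$ be the multilinear hat functions of the grid of width $R$ on $\mathbb T$, and let $V_R$ be their span. Put $\omega_z:=z+RQ_1$ and $\omega_z^*:=z+RQ_3$. Rescaling Lemmas~\ref{lem:measure} and~\ref{lem:normalize} to $\omega_z^*$ gives operators $T_z,\Lambda_z$ and matrices $\bZ_z\in\calZ$. We represent the values of $T_z$ by functions with mean zero on $\omega_z$ and define
\begin{equation*}
\Theta_z\colon\R^N\to H^1_0(\omega_z),\qquad\Theta_z\bc:=\chi_z\,T_z\Lambda_z^*\bc.
\end{equation*}
The Poincar\'e inequality gives $\|\nabla(\chi_zv)\|_{L^2(\omega_z)}\lesssim\|\nabla v\|_{L^2(\omega_z)}$ for mean-free $v$. So $\Theta_z$ obeys the singular value bound of Theorem~\ref{thm:width}. It is continuous in $A$ and vanishes on $\ker\bZ_z$.

Consider the space of tuples $\bv=(v_0,(\bc_z)_z)$ with $v_0\in V_R/\R$ and $\bc_z\in\R^N$, and set
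\begin{equation*}
\|\bv\|^2:=\|\nabla v_0\|_{L^2(\mathbb T)}^2+\sum_z|\bc_z|^2,\qquad\calG\bv:=v_0+\sum_z\Theta_z\bc_z.
\end{equation*}
This space and its norm do not depend on $A$. We claim that for $u=\calS_Af$ with $\|f\|\le1$ there is $\bv$ with
\begin{equation}\label{eq:competitor}
\|\bv\|\lesssim1,\qquad\|\nabla(u-\calG\bv)\|_{L^2(\mathbb T)}\lesssim R+e^{-p}.
\end{equation}
Let $u_z$ be the $A$-harmonic function on $\omega_z^*$ with the boundary values of $u$. Then $\|\nabla(u-u_z)\|_{L^2(\omega_z^*)}\lesssim R\|f\|_{L^2(\omega_z^*)}$. Let $\bar u_z$ be the mean of $u$ on $\omega_z$, and choose $v_0:=\sum_z\bar u_z\chi_z$ and $\bc_z:=\Lambda_zu_z$. We have
\begin{equation*}
u-v_0=\sum_z\chi_z(u-\bar u_z),\qquad u-\calG\bv=\sum_z\chi_z\big(u-\bar u_z-T_z\Lambda_z^*\Lambda_zu_z\big).
\end{equation*}
All brackets have mean zero on $\omega_z$. Hence Lemma~\ref{lem:normalize} and the bounded overlap of the patches prove~\eqref{eq:competitor}.

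\medskip
\emph{Step 2: A cheap substitute for $\calG$.}
For $0\le j\le J$, let $\Pi_j$ be the $L^2(\omega_z)$-projection onto the functions that are constant on each of $2^{(J-j)d}$ equal subcubes. Let $\Pi_{J+1}:=0$. Define
\begin{equation*}
\widetilde\Theta_z:=\sum_{j=0}^J\Theta_{z,j},\qquad\Theta_{z,j}:=(\Pi_j-\Pi_{j+1})\,\Theta_z^{[4^{-j}]}.
\end{equation*}
The operator $\Theta_{z,j}$ is continuous in $A$, vanishes on $\ker\bZ_z$, and has rank at most $r_j:=C(1+j)^{d-1}$. As maps from $H^1_0(\omega_z)$ to $L^2(\omega_z)$, the operators $\mathrm{id}-\Pi_0$ and $\Pi_j-\Pi_{j+1}$ have norms at most $C2^{-J}R$ and $C2^{j-J}R$, respectively. Therefore,
\begin{equation*}
\|(\Theta_z-\widetilde\Theta_z)\bc\|_{L^2(\omega_z)}\lesssim2^{-J}R\Big(1+\sum_{j\ge0}2^j4^{-j}\Big)|\bc|\lesssim H|\bc|.
\end{equation*}
Define $\widetilde\calG$ like $\calG$, with $\widetilde\Theta_z$ in place of $\Theta_z$. From now on, both are regarded as maps into $L^2(\mathbb T)/\R$, and we have $\|\calG-\widetilde\calG\|\lesssim H$.

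\medskip
\emph{Step 3: The surrogate.}
Let $\mu:=H+e^{-p}$ and define $\calB$ by
\begin{equation*}
\langle\calB\bv,\bv'\rangle:=a(\calG\bv,\calG\bv')+\mu\langle\bv,\bv'\rangle.
\end{equation*}
For $u=\calS_Af$ with $\|f\|\le1$, the tuple $\calB^{-1}\calG^*f$ minimizes $a(u-\calG\bv,u-\calG\bv)+\mu\|\bv\|^2$. The minimum equals $\langle f,(\calS_A-\calG\calB^{-1}\calG^*)f\rangle$. It is nonnegative, and it is at most $C\mu$ by~\eqref{eq:competitor} and $R^2\le H$. Since the operator in this expression is self-adjoint, we obtain
\begin{equation*}
\|\calS_A-\calG\calB^{-1}\calG^*\|\lesssim\mu,\qquad\|\calB^{-1}\calG^*\|\lesssim1.
\end{equation*}
Together with $\|\calB^{-1}\|\le1/\mu$ and Step 2, this gives
\begin{equation}\label{eq:surrogate}
\|\calS_A-\widetilde\calG\calB^{-1}\widetilde\calG^*\|\lesssim\mu+H+H^2/\mu\lesssim\mu.
\end{equation}

\medskip
\emph{Step 4: The encoder.}
The \emph{record} of a vertex $z$ consists of the operators $\Theta_{z,j}$ and of
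\begin{equation*}
a(\Theta_z\,\cdot\,,\Theta_{z'}\,\cdot\,),\qquad a(\Theta_z\,\cdot\,,\chi_{z'}),\qquad a(\chi_z,\chi_{z'})
\end{equation*}
for the $3^d$ vertices $z'$ with $|z-z'|_\infty\le R$. It is a continuous function of $A|_{z+RQ_4}$. The records determine $\calB$ and $\widetilde\calG$. By~\eqref{eq:surrogate}, two coefficients with the same records satisfy $\|\calS_A-\calS_{A'}\|\lesssim\mu$.

We count the parameters of a record. Let $r\lesssim p^{d-1}$ be the rank bound from Lemma~\ref{lem:measure}. Once the $3^d$ matrices $\bZ_{z'}\in\calZ$ are fixed, the three types of forms lie in a linear space of dimension at most $3^d(r^2+r+1)$. Each $\Theta_{z,j}$ is then a map of rank at most $r_j$ between fixed spaces of dimensions at most $r$ and $2^{(J-j)d}$. Hence the record lies in a semialgebraic set, independent of $A$, whose dimension $m$ satisfies
\begin{equation*}
m+1\lesssim\dim\calZ+r^2+\sum_{j=0}^Jr_j\big(r+2^{(J-j)d}\big)\lesssim p^{2d-2}+2^{Jd}\lesssim c_0^2\,q\ell^d.
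\end{equation*}
Here we used $(J+1)^dr\lesssim2^{Jd}+r^2$ and $p\ge1$. The constants in this estimate do not depend on $c_0$.

Some linear map into $\R^{2m+1}$ is injective on this set. Indeed, the cone of multiples of differences of its points has dimension at most $2m+1$. As long as the ambient dimension is larger, we can project along a direction outside this cone. Each record is thus determined by $2m+1$ continuous real functions of $A|_{z+RQ_4}$.

The reflections map the cell $z+[0,R]^d$ onto a grid cube in $\overline D$, to which we assign these numbers. Every cube receives $2^d$ records. Since $5R\le\ell H$, each element that meets the cube can compute them from its patch. If $\ell\ge20$, the cube contains at least $(R/(2H))^d\gtrsim\ell^d$ elements, among which we divide the numbers. If $\ell<20$, each element outputs the numbers of the $5^d$ cubes that it contains. In both cases, $q$ outputs per element suffice if $c_0$ is small enough. We have constructed a $(q,\ell)$-encoder $E^0$ with $\diam(E^0)\le C_6\mu$.

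\medskip
\emph{Step 5: The network.}
The pairs $(A,A')\in\Aeps\times\Aeps$ with $\|\calS_A-\calS_{A'}\|\ge2C_6\mu$ form a compact set. On it, the continuous function $|E^0(A)-E^0(A')|$ is positive and hence bounded away from zero. So every encoder $E$ that is uniformly close enough to $E^0$ satisfies $\diam(E)\le2C_6\mu$.

The maps $E^0_K$ define one continuous function of the midpoint of $K$ and the patch values, on a finite disjoint union of compact sets. ReLU networks approximate every continuous function on a compact set uniformly~\cite{LLPS93}. We may therefore choose $E$ to be a network encoder, and~\eqref{eq:diam} gives $\err(E)\lesssim H+e^{-p}$. \qed

\end{document}
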